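# Vanishing of Polarization under Confirmation Bias Is Undecidable in a Strongly-Connected Balanced Influence Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the polarization model of Alvim, Amorim, Knight, Quintero and Valencia, confirmation-biased agents in a strongly-connected influence graph reach consensus unless all initial beliefs are extreme. Polarization then vanishes, except when the consensus value lies on the border between two of the bins used to measure it. We show that no algorithm can recognize this exception. There is a single strongly-connected, unweighted, balanced graph such that, for any number $k\ge2$ of equal bins, deciding from rational initial beliefs whether polarization vanishes is equivalent to the halting problem. The same holds for deciding whether the consensus value differs from the average of the initial beliefs. On this graph the time until polarization vanishes has no computable bound. In contrast, vanishing is decidable in polynomial time on strongly-connected graphs if there is no confirmation bias or if influence is reciprocal.

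## 1 Introduction

Members of a social network revise their opinions by listening to one another, and they do not listen impartially. They trust some sources more than others (*authority bias*), and they discount views that are far from their own (*confirmation bias*). Alvim, Amorim, Knight, Quintero and Valencia [1] study both effects in a model introduced in [5]. Beliefs are numbers in $[0,1]$, trust is given by a weighted *influence graph*, and a belief at distance $x$ is discounted by the factor $1-x$. Polarization is the Esteban–Ray measure [10] of the distribution of beliefs over a fixed set of bins.

They prove that strong connectivity leads to consensus, unless every biased agent starts at $0$ or $1$. Without confirmation bias, they also identify the consensus value when the graph is *balanced*, that is, when each agent exerts as much influence as she receives. The value is then the average of the initial beliefs. Later versions of the work [2,3] point out that consensus does not always remove polarization, since beliefs may approach the border between two bins from both sides.

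This leaves a natural question. *Given a strongly-connected balanced graph and the initial beliefs, can one tell whether polarization will vanish under confirmation bias?*

One might expect so. The graph never changes, and the consensus value can be computed to any precision. Near consensus the update is continuously differentiable, preserves order, and does not increase the maximum distance between two configurations. Nevertheless, the answer is no.

**Main Contributions.** We prove the following for rational data and any number $k\ge2$ of equal bins.

1. There is one strongly-connected, unweighted, regular (hence balanced) graph on which vanishing of polarization under confirmation bias is $\Sigma_1$-complete, that is, many-one equivalent to the halting problem.
2. On the same graph it is $\Sigma_1$-complete to decide whether the consensus value differs from the initial average, and whether it exceeds $1/2$.
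3. On the same graph, no computable function of the input length bounds the time at which polarization vanishes, when it does.
4. On strongly-connected graphs, vanishing is decidable in polynomial time if the bias is removed or if influence is reciprocal. This follows easily from known results and is included for contrast.

The undecidability concerns exact questions, and the graph we construct is very large. We make no claim about small or typical graphs.

Section 2 reviews earlier work and Section 3 recalls the model. Section 4 treats the decidable cases and presents the identity behind our construction. Section 5 shows how beliefs can compute, and Section 6 proves the main theorem.

## 2 Related Work

**Polarization.** The closest results are in [2,3]. Polarization vanishes if beliefs converge to a common value that is not on a bin border [2, Lem. 1]. Convergence to a border is one of four possible causes of persistent polarization [2, Th. 4]. On connected regular graphs the consensus value is the average in two cases: reciprocal influence with confirmation bias, and balanced influence without it [3, Th. 5.6]. Our result concerns the remaining combination, balanced influence with confirmation bias. Consensus under more general biases is studied in [4]. We know of no earlier undecidability result for this model.

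**Formal Models.** The unbiased update is an instance of DeGroot's model [9]. Chazelle [8] shows that averaging systems can simulate Turing machines when the communication graph switches according to the state. Undecidability is also known for piecewise affine maps [14] and, recently, for positivity under polynomial maps [17]. These classes leave much freedom in the choice of the nonlinearity. Here the nonlinearity is prescribed, and we choose only a static graph and the initial beliefs. Among systems closer to ours, exact reachability questions for Markov chains are as hard as the Skolem and Positivity problems [6], and reachability for Bellman operators is decidable in several cases [19].

**Diophantine approaches.** We reduce from Hilbert's tenth problem [15]. The idea of letting oscillating functions of one variable search through all integer tuples is due to Richardson [18]. Reductions from the same problem to linear systems with a set of initial points appear in [13]. Baker's theorem is a standard tool for linear recurrences [16]. We also use three standard devices: representing a signed quantity by two mirror nodes (as in [6]), taking Cartesian products of networks, and replacing nodes by classes of synchronized copies [11].

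## 3 Background: The Model

We follow [1], with the conventions on bins from [2].

### 3.1 Static elements

There is a set $\mathcal A$ of $n$ agents. A *belief configuration* is a vector $B\in[0,1]^{\mathcal A}$. It is *radical* if all its entries are $0$ or $1$.

Fix $k\ge2$ and divide $[0,1]$ into the *bins* $[0,\frac1k),\dots,[\frac{k-1}k,1]$. The points $\frac1k,\dots,\frac{k-1}k$ are called *borderline*.

**Definition 1 (Polarization).** Let $p_i$ be the fraction of agents whose belief lies in bin $i$, and let $y_i$ be the midpoint of that bin. For fixed $K,\alpha>0$, the *polarization* of $B$ is
$$\rho(B)=K\sum_{i,j}p_i^{1+\alpha}p_j\,|y_i-y_j|.$$

We use only two properties of $\rho$. It takes finitely many values for a given $n$, and it is zero exactly when all beliefs lie in one bin.

### 3.2 Dynamic elements

An *influence graph* gives the influence $\mathcal I_{i,j}\in[0,1]$ of each agent $i$ on each agent $j$. We call it

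- *strongly connected* if its positive entries form a strongly connected digraph;
- *balanced* if $\sum_j\mathcal I_{i,j}=\sum_j\mathcal I_{j,i}$ for all $i$;
- *reciprocal* if $\mathcal I_{i,j}=\mathcal I_{j,i}$ for all $i,j$;
- *unweighted and regular* if it is the $0/1$ adjacency matrix of a loopless digraph whose in-degrees and out-degrees all equal one number $\Delta$.

Graphs of the last two kinds are balanced.

**Definition 2 (Updates).** Let $\phi(x)=x(1-|x|)$. The *confirmation-bias update* is
$$B_i^{t+1}=B_i^t+\frac1n\sum_{j\in\mathcal A}\mathcal I_{j,i}\,\phi(B_j^t-B_i^t).$$
The *classical update* is obtained by replacing $\phi$ with the identity.

The confirmation-bias update is meant unless we say otherwise. Under either update, $B_i^{t+1}$ is a convex combination of the beliefs at time $t$ in which $B_i^t$ has weight at least $1/n$. Hence $\mathit{min}^t=\min_iB_i^t$ never decreases and $\mathit{max}^t=\max_iB_i^t$ never increases.

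Polarization *vanishes* if $\rho(B^t)\to0$. Bins are intervals, so once $\rho(B^t)$ is zero it stays zero. Thus polarization vanishes if and only if $\rho(B^t)=0$ for some $t$.

**Theorem 1 (Belief Consensus [1]).** *Let $\mathcal I$ be strongly connected. Under the classical update all beliefs converge to a common value. Under the confirmation-bias update the same holds if $B^0$ is not radical, and radical configurations are fixed points.*

We write $\mathrm{cons}(B^0)$ for the common value.

## 4 Decidable Cases and Motivating Examples

We first turn the sufficient condition of [2, Lem. 1] into an exact criterion.

**Proposition 1 (Vanishing Criterion).** *Let $\mathcal I$ be strongly connected and $B^0$ non-constant.*

1. *Under the confirmation-bias update, with $B^0$ not radical, polarization vanishes if and only if $\mathrm{cons}(B^0)$ is not borderline.*
2. *Under the classical update, polarization vanishes if and only if $\mathrm{cons}(B^0)$ is not borderline or $B^n$ is constant.*

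*Proof.* If the consensus value is not borderline, or if some $B^t$ is constant, then all beliefs eventually share a bin.

Suppose that no $B^t$ is constant. Take $t$ so large that $\mathit{max}^t-\mathit{min}^t<1$, so that all discount factors are positive from then on. An agent strictly below $\mathit{max}^t$ stays strictly below it, and one step later so is everyone she influences. By strong connectivity $\mathit{max}^{t+n}<\mathit{max}^t$. The minimum is treated in the same way. Hence $\mathit{min}^t<\mathrm{cons}(B^0)<\mathit{max}^t$, and polarization persists if the consensus value is borderline.

It remains to see when some $B^t$ is constant. Under confirmation bias, let $B^t$ be non-constant with average $\bar B$. Since $\mathcal I_{j,i}\phi(x)>x$ for $-1\le x<0$, an agent $i$ with maximal belief has $B_i^{t+1}>\bar B$. Likewise an agent with minimal belief ends strictly below $\bar B$. So $B^{t+1}$ is non-constant.

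Under the classical update, $B^t-\mathrm{cons}(B^0)\mathbf 1=M^t(B^0-\mathrm{cons}(B^0)\mathbf 1)$ for an $n\times n$ matrix $M$. If this is zero for some $t$, it is zero for $t=n$. ∎

**Corollary 1 (Decidable Cases).** *For rational strongly-connected $\mathcal I$ and rational $B^0$, vanishing is decidable in polynomial time under the classical update. The same holds under the confirmation-bias update if $\mathcal I$ is reciprocal.*

*Proof.* Constant configurations, and radical ones under confirmation bias, are fixed points. For the others we apply Proposition 1. The classical consensus value is the average of $B^0$ weighted by the stationary vector of $M$. This vector and $B^n$ are computable in polynomial time. If $\mathcal I$ is reciprocal, the sum of beliefs is conserved because $\phi$ is odd, so the consensus value is the average. ∎

Balance alone does not give this conservation law.

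**Example 1 (A balanced graph that loses belief).** Take the cycle $0\to1\to2\to0$ with unit influences and $B^0=(0.4,0.5,0.6)$. In one step the sum of beliefs changes by $\frac13\big(\phi(0.2)+2\phi(-0.1)\big)=-\frac1{150}$.

Our construction controls such changes exactly. It rests on the following identity, where
$$R(y)=\min(y,0)^2 .$$

**Lemma 1 (Rectifier).** *If $|y|\le v$, then*
$$\phi(y)+3\phi(-y-v)+3\phi(y+2v)+\phi(-y-3v)=2R(y).$$

*Proof.* As $\phi$ is odd, the left side is $\phi(y)-3\phi(y+v)+3\phi(y+2v)-\phi(y+3v)$. Now $\phi(x)=x-x^2+2R(x)$. Third differences of a quadratic vanish, and $R(y+jv)=0$ for $j\ge1$. ∎

**Example 2 (An agent that tests a sign).** Let an agent have four influencers, with influences in the ratio $1:3:3:1$. Suppose their beliefs differ from hers by $y$, $-y-v$, $y+2v$ and $-y-3v$, where $|y|\le v$. If $y\ge0$ she does not move at all. If $y<0$ she moves up.

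We shall build a society in which $y$ becomes negative exactly when a given Diophantine equation has a solution. One upward push will suffice to move the consensus value off a border.

## 5 Computing with Beliefs

In this section values are measured from a reference node held at $0$. We return to influence graphs in Section 6.

### 5.1 Circuits and Signals

A *network* is a finite set $V$ with weights $w_{ij}\ge0$ for $i\ne j$. We say that $i$ *listens to* $j$ with weight $w_{ij}$. If a construction makes $i$ listen to $j$ more than once, the weights add. The *load* of $i$ is $\omega_i=\sum_jw_{ij}$. A *trajectory* is a sequence in $\mathbb R^V$ with $x(t+1)=F(x(t))$, where
$$F(x)_i=x_i+\sum_jw_{ij}\,\phi(x_j-x_i).$$
Negating a trajectory, or adding one constant to all its coordinates, gives another trajectory.

In an influence graph the weights $\mathcal I_{j,i}/n$ shrink as the graph grows. We therefore need constructions whose size stays fixed as the weights tend to zero.

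**Conventions.** All objects in this section are families indexed by a sufficiently small rational *step* $h>0$ and an integer *input* $a\ge1$. We put $\lambda=1-h$.

- A *coefficient* is a rational number that may depend on $h$ but not on $a$. Linear combinations and polynomials are formed with such coefficients. Their lists of terms and their degree bounds depend on neither $h$ nor $a$.
- Asymptotic statements, including "for large $t$", are made for fixed $h$ and uniformly in $a$.
- A sequence is *tame* if it is $O(t^r)$ for some $r$, and *negligible* if it is $O(\vartheta^t)$ for some $0<\vartheta<1$. We write $f\approx f'$ if $f-f'$ is negligible.

**Definition 3 (Circuit, Signal).** A *circuit* has a node set $V$ and a *ground* node $o\in V$, both independent of $h$ and $a$. Its weights are coefficients. It comes with a trajectory $(x(t))_{t\ge t_0}$, where $t_0$ is independent of $a$. We require:

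- **(C1)** The ground listens to nobody, and $x_o(t)=0$.
- **(C2)** All loads are at most $Ch$, with $C$ independent of $h$. From every node, the ground can be reached along a path $i_0,i_1,\dots$ with $w_{i_ri_{r+1}}\ge h/2$ for all $r$.
- **(C3)** For each fixed $h$, the vector $x(t_0)$ is rational and computable from $a$, and $x(t)\to0$ uniformly in $a$.

A *signal* is a coordinate of the trajectory of a circuit.

We may always increase $t_0$, and we identify signals that agree for large $t$. Although the update is nonlinear, signals can be added exactly.

**Lemma 2 (Superposition).** *Sums and negatives of signals are signals. Any finite set of signals is carried by a single circuit.*

*Proof.* For negatives, negate the trajectory. Given two circuits $(V,w,x)$ and $(V',w',x')$, take the node set $V\times V'$ with ground $(o,o')$. Let $(i,i')$ listen to $(j,i')$ with weight $w_{ij}$, and to $(i,j')$ with weight $w'_{i'j'}$. Give it the value $x_i(t)+x'_{i'}(t)$.

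The differences along the two kinds of edge are $x_j-x_i$ and $x'_{j'}-x'_{i'}$, so these values form a trajectory. Loads add and paths to the ground concatenate, so (C1)–(C3) hold. The nodes $(i,o')$ and $(o,i')$ carry the original signals. ∎

### 5.2 Basic Sequences

The simplest signals come from nodes that listen only to the ground.

**Lemma 3 (Decaying Signals).** *Let $\omega$ be a coefficient with $h/2\le\omega\le Ch$, where $C$ is independent of $h$. There is a positive signal $x$, independent of $a$, such that $(1-\omega)^{-t}x(t)\approx\xi$ for some real $\xi>0$.*

*Proof.* Let one node listen to the ground with weight $\omega$, and set $x(0)=1/4$. Then $x(t+1)=(1-\omega+\omega x(t))\,x(t)$, so $x$ is positive and decreases geometrically. Hence
$$(1-\omega)^{-t}x(t)=\tfrac14\prod_{r<t}\Big(1+\frac{\omega x(r)}{1-\omega}\Big)$$
converges geometrically to a positive limit. ∎

From now on $v$ denotes this signal for $\omega=h/2$. It is negligible and satisfies
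$$0<v(t)\le\tfrac14,\qquad v(t+1)\ge(1-\tfrac h2)\,v(t).\tag{1}$$

Next let a node $z$ listen to $v$ and to $-v$ with weight $h/2$ each, and let $0<z(0)\le1/4$. While $|z|\le v$ we have $\phi(v-z)+\phi(-v-z)=-2z+4vz$, and therefore
$$z(t+1)=(\lambda+2hv(t))\,z(t).$$
By (1), the inequality $0<z\le v$ persists. Hence $\lambda^{-t}z(t)\approx4z(0)\kappa$, where $\kappa=\frac14\prod_{r\ge0}(1+2hv(r)/\lambda)$. We measure all signals against the *scale*
$$s(t)=\kappa\lambda^t .$$

**Definition 4 (Realizable Sequences).** A tame sequence $f$ is *realizable in degree* $q\ge1$ if $x/s^q\approx cf$ for some signal $x$ and some coefficient $c>0$. We write $\mathcal R$ for the set of sequences that are realizable in degree $2^r$ for all sufficiently large $r$.

The choices $z(0)=1/4$ and $z(0)=1/(4a)$ show that the constant sequences $1$ and $1/a$ are realizable in degree $1$. This is the only place where the input enters.

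The next lemma supplies a clock and oscillators. Here $\|\cdot\|$ denotes the maximum norm and its operator norm.

**Lemma 4 (Linear Sources).** *Let $M$ be a $2\times2$ matrix of coefficients with $\|M-\mathrm{Id}\|\le h$ and $\|M^{\pm t}\|=O(t)$. There is a vector $\xi\in\mathbb R^2$ with positive entries, independent of $a$, such that both coordinates of $M^t\xi$ are realizable in degree $2$.*

*Proof.* Put $A=\lambda^2M$. Then $A_{ii}\ge\lambda^3$ and $\|A\|\le\lambda^2(1+h)<\lambda$. Take a ground and four nodes with values $\pm y_1,\pm y_2$. For $\{i,j\}=\{1,2\}$, the node $\pm y_i$ listens with weight $|A_{ij}|$ to $\pm y_j$ if $A_{ij}\ge0$, and to $\mp y_j$ otherwise. It also listens to the ground with weight $1-A_{ii}-|A_{ij}|\ge h$. Its load is $1-A_{ii}\le3h$.

Since $\phi$ is odd, opposite nodes keep opposite values. Since $|\phi(x)-x|=x^2$,
$$y(t+1)=Ay(t)+\eta(t),\qquad\|\eta(t)\|\le4\|y(t)\|^2 .$$
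Fix $\nu$ with $\|A\|<\nu<\lambda$. Start from $y(0)=(\varepsilon,\varepsilon)$, with $\varepsilon>0$ rational and $4\varepsilon\le\nu-\|A\|$. By induction $\|y(t)\|\le\varepsilon\nu^t$. Now
$$A^{-t}y(t)=y(0)+\sum_{r<t}A^{-r-1}\eta(r).$$
The $r$-th term has norm at most $C'\varepsilon^2(r+1)(\nu/\lambda)^{2r}$, with $C'$ independent of $\varepsilon$. So $A^{-t}y(t)\approx y_\infty$, and $y_\infty$ has positive entries if $\varepsilon$ is small enough. It follows that $y(t)/s(t)^2\approx M^t\xi$ with $\xi=y_\infty/\kappa^2$. ∎

Fix $d\ge1$, which will be the number of Diophantine unknowns. We apply Lemma 4 in two ways.

*The clock.* For $M=\left(\begin{smallmatrix}1&h\\0&1\end{smallmatrix}\right)$ the coordinates are $\tau(t)=\xi_1+h\xi_2t$ and $\xi_2$.

*The oscillators.* Let $\varpi_1,\dots,\varpi_d$ be Gaussian primes whose norms are distinct primes congruent to $1$ modulo $4$, and put $\gamma_i=\varpi_i/\overline{\varpi_i}$. These numbers lie in $\mathbb Q(\mathrm i)$ and have modulus $1$. By unique factorization they are multiplicatively independent.

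Choose a positive integer $m_i$, depending on $h$, such that $e^{\mathrm i\theta_i}=\gamma_i^{m_i}$ satisfies $|\cos\theta_i-1|+|\sin\theta_i|\le h$. The rotation by $\theta_i$ is a rational matrix to which Lemma 4 applies. Its coordinates are $r_i\cos(t\theta_i+\varphi_i)$ and
$$\sigma_i(t)=r_i\sin(t\theta_i+\varphi_i),$$
with $r_i>0$. We will not need to know $r_i$ or $\varphi_i$.

The *basic sequences* are $1$, $1/a$, the two coordinates of the clock, and the $2d$ coordinates of the oscillators. The shift $f(t+1)$ of a basic sequence is a linear combination of basic sequences.

### 5.3 Gates

Write $Df(t)=f(t+1)-\lambda f(t)$. The next lemma says that a new node can multiply and rectify, at the price of smoothing the result and doubling its degree.

**Lemma 5 (Gate).** *Let $f$ be tame. Suppose that $Df$ is a linear combination of terms $R(f')$ and $f'f''$, where all the $f',f''$ are realizable in degree $q$. Then $f$ is realizable in degree $2q$.*

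*Proof.* We first remove the products. If $f',f''$ are realized with coefficients $c',c''$, then the sequences $\pm c'f'\pm c''f''$ are realizable in degree $q$ by Lemma 2. Moreover,
$$4c'c''f'f''=(c'f'+c''f'')^2-(c'f'-c''f'')^2,\qquad y^2=R(y)+R(-y).$$
Since also $R(cy)=c^2R(y)$ for $c>0$, we may assume that $Df=\sum_jc_jR(f_j)$, where $y_j/s^q\approx f_j$ for signals $y_j$ and tame sequences $f_j$.

By (1), $|y_j|\le v$ for large $t$. Let $p_l$ range over the signals $\pm(y_j+rv)$ with $0\le r\le3$, so that $|p_l|\le4v$. By Lemma 1 and the oddness of $\phi$, there are coefficients $\beta_l\ge0$ such that, for large $t$,
$$\sum_jc_jR(y_j)=\sum_l\beta_l\,\phi(p_l).$$

Choose a coefficient $\varepsilon>0$ with $\varepsilon\sum_l\beta_l\le h/2$. To a circuit carrying all the $p_l$, add a node $z$ that listens to $p_l$ with weight $\varepsilon\beta_l$. Let $z$ also listen to the ground, with the weight that makes its load equal to $1-\lambda^{2q+1}$. This load lies in $[h,(2q+1)h]$, so (C2) holds. Start from $z(t_0)=0$, with $t_0$ large.

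As $\phi'(x)=1-2|x|$, we have $|\phi(p-z)-\phi(p)+z|\le2(|p|+|z|)|z|$. So, as long as $|z(t)|\le v(t)$,
$$z(t+1)=\big(\lambda^{2q+1}+\eta(t)\big)z(t)+\varepsilon\sum_jc_jR(y_j(t)),\qquad|\eta(t)|\le10v(t).\tag{2}$$
This gives $|z(t+1)|\le\lambda v(t)+O(v(t)^2)$, which by (1) is at most $v(t+1)$ if $t_0$ is large. Hence $|z|\le v$ and (2) hold for all $t\ge t_0$. In particular (C3) holds.

Put $c=\varepsilon\lambda^{-2q}$ and $e=z/s^{2q}-cf$. Dividing (2) by $s(t+1)^{2q}$ gives
$$e(t+1)=\big(\lambda+\lambda^{-2q}\eta(t)\big)e(t)+c\lambda^{-2q}\eta(t)f(t)+c\sum_jc_j\Big(R\big(y_j(t)/s(t)^q\big)-R(f_j(t))\Big).$$
The last two terms are negligible, because $f$ and the $f_j$ are tame. If $t_0$ is large, the factor multiplying $e(t)$ has modulus at most $1-h/2$, and $e(t_0)=-cf(t_0)$ is bounded uniformly in $a$. So $e$ is negligible. ∎

**Corollary 2 (Closure).** *The basic sequences belong to $\mathcal R$. If $f$ is tame and $Df$ is a linear combination of terms $R(f')$ and $f'f''$ with $f',f''\in\mathcal R$, then $f\in\mathcal R$.*

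*Proof.* The second claim is immediate from Lemma 5. For $f\in\{1,1/a\}$ we have $Df=hf\cdot1$, so these two are realizable in degree $2$, as are the other basic sequences. For every basic $f$, the sequence $Df$ is a linear combination of products $f'\cdot1$ with $f'$ basic. By induction, all basic sequences are realizable in every degree $2^r$ with $r\ge1$. ∎

To evaluate a polynomial we must undo the smoothing. This is possible when enough future values of its arguments are available.

**Lemma 6 (Polynomials).** *Let $\mathcal F_0\supseteq\dots\supseteq\mathcal F_m$ be finite subsets of $\mathcal R$ containing $1$. Suppose that, for $r<m$, the shift of each member of $\mathcal F_{r+1}$ is a linear combination of members of $\mathcal F_r$. Then every polynomial of degree at most $m$ in the members of $\mathcal F_m$ belongs to $\mathcal R$.*

*Proof.* We show by induction on $r$ that polynomials of degree at most $r$ in $\mathcal F_r$ belong to $\mathcal R$. All of them are tame. For a coefficient $c$ we have $Dc=hc\cdot1\cdot1$, which settles $r=0$.

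If $f$ has degree at most $r+1$ in $\mathcal F_{r+1}$, then $Df$ has degree at most $r+1$ in $\mathcal F_r$. Each monomial of $Df$ is a member of $\mathcal F_r$ times a monomial of degree at most $r$ in $\mathcal F_r$. Both factors lie in $\mathcal R$, so Corollary 2 applies. ∎

### 5.4 Searching for Integer Solutions

The oscillators come polynomially close to any prescribed phases. It is essential that the exponent does not depend on $h$, since it determines the size of a circuit.

**Lemma 7 (Shrinking Targets).** *There is an integer $J\ge1$, depending only on $\gamma_1,\dots,\gamma_d$, with the following property. For every $h$ and all real $\psi_1,\dots,\psi_d$, there is a sequence of integers $t\to\infty$ along which $t\sin^{2J}(t\theta_i+\psi_i)\to0$ for all $i$.*

The proof uses Baker's theorem and is given in Appendix A. We use this exponent to turn each oscillator into a train of increasingly isolated pulses. Define
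$$\ell_i=\tau\sigma_i^{2J}-1,\qquad E_i(t)=R(\ell_i(t))\ \text{ for }t\ge0,\qquad E_i(t)=0\ \text{ for }t<0 .$$
Then $0\le E_i\le1$. Also $\ell_i\in\mathcal R$, by Lemma 6 with every $\mathcal F_r$ equal to the set of basic sequences.

The next lemma says that every tuple of natural numbers occurs as the tuple of ages of isolated pulses.

**Lemma 8 (Pulses).** *For every $u^*\in\mathbb N^d$ there is a sequence of integers $t\to\infty$ along which, for every $i$ and every $u\in\mathbb N$,*
$$E_i(t-1-u)\longrightarrow\begin{cases}1&\text{if }u=u_i^*,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Apply Lemma 7 with $\psi_i=\varphi_i-(1+u_i^*)\theta_i$. Since $\tau(t)=O(t)$, we get $\ell_i(t-1-u_i^*)\to-1$. For $u\ne u_i^*$ we get
$$|\sigma_i(t-1-u)|\to r_i\,|\sin((u-u_i^*)\theta_i)|.$$
This limit is positive because $\gamma_i$ is not a root of unity. As $\tau\to\infty$, it follows that $\ell_i(t-1-u)\to+\infty$. ∎

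We can now build a signal whose sign answers any semidecidable question.

**Theorem 2 (Test Signal).** *Let $S$ be a recursively enumerable set of positive integers. There is a signal $g$ and, for each sufficiently small $h$, a time $T$ independent of $a$, such that:*

1. *$|g(t)|\le v(t)$ for all $t\ge T$;*
2. *if $a\notin S$, then $g(t)>0$ for all $t\ge T$;*
3. *if $a\in S$, then $g(t)<0$ for infinitely many $t$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [15], there are $d\ge1$ and an integer polynomial $P$ such that $a\in S$ if and only if $P(a,u)=0$ for some $u\in\mathbb N^d$. Let $m_0$ be twice an upper bound on the total degree of $P$, and let $m=m_0+d$. Define
$$G(t)=a^{-m_0}\sum_{u\in\mathbb N^d}\big(2P(a,u-m\mathbf 1)^2-1\big)\prod_{i=1}^d\binom{u_i}{m}\lambda^{u_i}E_i(t-1-u_i).$$

*The sign of $G$.* Only tuples with all $u_i\ge m$ contribute. If $a\notin S$, every term is nonnegative, so $G\ge0$. If $a\in S$, take $u^*\ge m\mathbf 1$ with $P(a,u^*-m\mathbf 1)=0$. Along the sequence of Lemma 8, dominated convergence gives
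$$G(t)\longrightarrow-a^{-m_0}\prod_i\binom{u_i^*}{m}\lambda^{u_i^*}<0.\tag{3}$$

*Realizing $G$.* Consider the bounded sequences
$$Y_{i,r}(t)=\sum_{u\ge0}\binom ur\lambda^{u-r}E_i(t-1-u).$$
Pascal's rule gives $DY_{i,0}=R(\ell_i)$, and $DY_{i,r}=Y_{i,r-1}\cdot1$ for $r\ge1$. By Corollary 2, every $Y_{i,r}$ lies in $\mathcal R$.

The polynomial $\binom umu^j$ vanishes at $u=0,\dots,m-1$. It is therefore a rational combination of the $\binom ur$ with $m\le r\le m+j$. Expanding $2P^2-1$ into monomials shows that $G$ is a polynomial in $1/a$ and the $Y_{i,r}$ with $m\le r\le m+m_0$. Its degree is at most $m_0+d=m$. Apply Lemma 6 with
$$\mathcal F_j=\{1,1/a\}\cup\{Y_{i,r}:1\le i\le d,\ j\le r\le m+m_0\}.$$
We obtain $G\in\mathcal R$. So there are a signal $x$, a degree $q$, a coefficient $c>0$ and $\vartheta<1$ with $x/s^q=cG+O(\vartheta^t)$.

*Covering the error.* Choose a coefficient $\vartheta_1$ with $\max(\vartheta,\lambda)<\vartheta_1<1$. Let $x'$ be the signal of Lemma 3 for $\omega=1-\lambda^q\vartheta_1$, which lies in $[h,(q+1)h]$. Put $g=x+x'$. Then, uniformly in $a$,
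$$g(t)/s(t)^q=cG(t)+(\xi'+o(1))\,\vartheta_1^t\qquad\text{for some }\xi'>0 .$$
Claim 1 follows from (1) and the tameness of $G$. Claim 2 follows from $G\ge0$, and claim 3 follows from (3). ∎

## 6 Undecidability under Balanced Influence

We now let the ground listen to the rest of the circuit, as the agent of Example 2 does. Once the ground moves, the computation is disturbed. The next lemma shows that the disturbance cannot cancel the first push. Inequalities between vectors are coordinatewise.

**Lemma 9 (Comparison).** *Consider a strongly-connected network with loads at most $1/2$. Let $\hat x(t)\in[-\frac18,\frac18]^V$ satisfy $\hat x(t)\to0$ and $\hat x(t+1)\le F(\hat x(t))$ for all $t\ge0$, with strict inequality in some coordinate at some time. Then the trajectory with $x(0)=\hat x(0)$ satisfies $\liminf_t\min_ix_i(t)>0$.*

*Proof.* Updates are convex combinations, so $x(t)$ stays in the same cube. On $[-\frac14,\frac14]$ we have $\frac12\le\phi'\le1$. Put $e(t)=x(t)-\hat x(t)$. By the mean value theorem,
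$$F(x(t))-F(\hat x(t))=M_te(t),$$
where $M_t$ is a stochastic matrix with off-diagonal entries in $[w_{ij}/2,w_{ij}]$ and diagonal entries at least $1/2$.

Thus $e(t+1)\ge M_te(t)$, strictly wherever the hypothesis is strict. Since $e(0)=0$, we have $e(t)\ge0$ for all $t$, and some coordinate becomes positive. A positive coordinate stays positive, and one step later so are the coordinates of all nodes that listen to it. By strong connectivity, $\min_ie_i(t)$ becomes positive. This minimum never decreases, and $\hat x(t)\to0$. ∎

A strongly-connected network has a unique *stationary vector* $\pi$, given by $\sum_i\pi_i=1$ and $\sum_i\pi_iw_{ij}=\pi_j\omega_j$ for all $j$. It is positive, and it is rational if the weights are. Copying each node in proportion to $\pi$ produces a balanced graph.

**Lemma 10 (Regular Blow-up).** *Let $(U,w)$ be a strongly-connected network with rational weights and $\max_i\omega_i<\min_i\pi_i$. There is a strongly-connected, unweighted and regular influence graph whose $n$ agents are partitioned into classes $\mathcal C_i$ of sizes $n\pi_i$, for $i\in U$, with the following property. A configuration that is constant on each class stays so, and its class values evolve by the map $F$ of $(U,w)$.*

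*Proof.* Choose $n$ such that all the numbers $n\pi_i$, $nw_{ij}$ and $n\pi_iw_{ij}/\pi_j$ are integers, and such that $\Delta=n\max_i\omega_i+1$ is smaller than $n\min_i\pi_i$. Number the agents of each class from $0$.

For $i\ne j$, put $N=nw_{ij}<|\mathcal C_j|$. Let agent $l$ of $\mathcal C_i$ be influenced by the agents $lN,\dots,lN+N-1$ of $\mathcal C_j$, taken modulo $|\mathcal C_j|$. Then each agent of $\mathcal C_j$ influences exactly $|\mathcal C_i|N/|\mathcal C_j|=n\pi_iw_{ij}/\pi_j$ agents of $\mathcal C_i$. By stationarity, each agent of $\mathcal C_j$ now has in-degree and out-degree $n\omega_j$.

Inside $\mathcal C_j$, let each agent influence the next $\Delta-n\omega_j$ agents in cyclic order. This number lies between $1$ and $|\mathcal C_j|-1$. All degrees now equal $\Delta$. Each class is strongly connected, and hence so is the graph.

If beliefs are constant on classes, edges inside a class contribute nothing to the update. Class $\mathcal C_j$ acts on an agent of $\mathcal C_i$ with total weight $nw_{ij}/n=w_{ij}$. ∎

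We have all the elements of the main theorem.

**Theorem 3 (Consensus Value).** *Let $S$ be a recursively enumerable set of positive integers. There is a strongly-connected, unweighted and regular influence graph with the following property. For every rational $b\in(0,1)$ and every $\delta>0$, there is a computable map from positive integers $a$ to non-constant rational configurations $B^0(a)$ such that:*

1. *all entries of $B^0(a)$ lie in $(0,1)$ and within $\delta$ of $b$, and their average is $b$;*
2. *under confirmation bias, $\mathrm{cons}(B^0(a))=b$ if $a\notin S$, and $\mathrm{cons}(B^0(a))>b$ if $a\in S$.*

*Proof.* **The network.** Take a circuit $(V,w,x)$ carrying $v$ and the signal $g$ of Theorem 2. Neither signal is carried by the ground. Form the fourfold product $V^4$ as in Lemma 2. For $0\le j\le3$, let $p_j\in V^4$ be the tuple that consists of the node carrying $g$, then $j$ copies of the node carrying $v$, then grounds. Its value is $g+jv$.

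Add a mirror copy of $V^4$, in which the node $\bar p$ has the value opposite to that of $p$. Identify the two grounds into one node $o$, and call the resulting node set $U$. Now let $o$ listen to every other node with weight $h$. In addition, let it listen to $p_0,\bar p_1,p_2,\bar p_3$ with weights $h,3h,3h,h$.

**The choice of $h$.** The set $U$ is independent of $h$, and all loads are at most $Ch$ for some $C\ge1$ independent of $h$. By (C2), the edges of weight at least $h/2$ form a strongly connected digraph. If $w_{ij}\ge h/2$, stationarity gives $\pi_j\ge\pi_i/(2C)$. Some node has $\pi_i\ge1/|U|$, so
$$\min_i\pi_i\ge(2C)^{-|U|}/|U| .$$
Fix $h$ so small that all circuits used are defined and $Ch$ is below this bound. Then all loads are below $1/2$, and Lemma 10 yields the influence graph.

**The initial beliefs.** We may assume $\delta<\min(\frac18,b,1-b)$. Take $T$ as in Theorem 2. By (C3) we can enlarge $T$, independently of $a$, so that the values assigned to $U$ above lie in $[-\delta,\delta]$ from time $T$ on. Let $\hat x(t)$ be the vector of these values at time $T+t$. Thus $\hat x_o(t)=0$ and $\hat x(t)\to0$.

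Give the agents of $\mathcal C_i$ the initial belief $b+\hat x_i(0)$. This configuration is rational and computable from $a$. It is non-constant because $v(T)>0$. By Lemma 10, the beliefs at time $t$ are $b$ plus the coordinates of $F^t(\hat x(0))$, where $F$ is the map of $U$. They reach consensus by Theorem 1.

**The consensus value.** For $i\ne o$ we have $F(\hat x(t))_i=\hat x_i(t+1)$ by construction. At $o$, the edges of weight $h$ to all other nodes cancel in mirror pairs. For the four additional edges, Lemma 1 gives
$$F(\hat x(t))_o=2h\,R(g(T+t))\ \ge\ 0=\hat x_o(t+1).$$
If $a\notin S$, equality always holds. Then $\hat x$ is the actual trajectory, and the consensus value is $b$. If $a\in S$, the inequality is strict at some time, and by Lemma 9 the consensus value exceeds $b$.

**The average.** The initial average is $b+\sum_i\pi_i\hat x_i(0)$. Run the circuit $(V,w)$ from $x(T)$ with $\phi$ replaced by the identity. This run tends to $0$, since every node has a path to the ground. Extend it to $U$ by the same sums and signs as before, obtaining $\tilde x(t)$ with $\tilde x(0)=\hat x(0)$.

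Let $\tilde g$ and $\tilde v$ be the values that replace $g$ and $v$ in this run. The linear pull on $o$ is
$$h\big(\tilde g-3(\tilde g+\tilde v)+3(\tilde g+2\tilde v)-(\tilde g+3\tilde v)\big)=0 .$$
So $\tilde x$ is a trajectory of $U$ under the linear update. By stationarity, that update conserves $\sum_i\pi_i\tilde x_i(t)$. This sum tends to $0$, so it is $0$ at $t=0$. ∎

Let $\mathcal I^*$ be the graph of Theorem 3 for a $\Sigma_1$-complete set $S$, such as the halting set.

**Corollary 3 (Undecidability).** *On $\mathcal I^*$, under confirmation bias, each of the following properties of a non-radical rational configuration $B^0$ is $\Sigma_1$-complete:*

1. *polarization vanishes, for any fixed number $k\ge2$ of bins;*
2. *$\mathrm{cons}(B^0)$ differs from the average of $B^0$;*
3. *$\mathrm{cons}(B^0)>1/2$.*

*Proof.* The configurations $B^t$ are rational and computable. Vanishing is witnessed by a time at which all beliefs share a bin. For rational $r$, the inequalities $\mathrm{cons}(B^0)>r$ and $\mathrm{cons}(B^0)<r$ are witnessed by $\mathit{min}^t>r$ and $\mathit{max}^t<r$ respectively. So all three properties are in $\Sigma_1$.

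Theorem 3 with $b=1/2$ reduces $S$ to properties 2 and 3. For property 1, take $b=1/k$ and $\delta<1/k$. The consensus value then lies in $[b,b+\delta]$, so it is borderline exactly when $a\notin S$. By Proposition 1, polarization vanishes exactly when $a\in S$. ∎

For cliques under the classical update, [1] gives an explicit time after which opinions are within a prescribed distance. No such formula exists for the time at which polarization vanishes on $\mathcal I^*$.

**Corollary 4 (Vanishing Time).** *Fix $k\ge2$. There is no computable function $f$ such that, on $\mathcal I^*$ under confirmation bias, every rational $B^0$ of bit length $L$ whose polarization vanishes satisfies $\rho(B^{f(L)})=0$.*

*Proof.* Otherwise, simulating $f(L)$ steps would decide vanishing. ∎

**Remark 1 (Variants of the Model).** In [2,3] every agent has self-influence $1$, and the update divides by the number of an agent's influencers instead of by $n$. Give every edge of $\mathcal I^*$ the influence $(\Delta+1)/n\le1$ and add the self-loops. That update then has the same trajectories as ours. So Corollaries 3 and 4 also hold in that version of the model, for a regular balanced graph.

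They also hold on $\mathcal I^*$ for the discount factor $1-\beta|x|$ with any rational $\beta\in(0,1]$, a family considered in [4]. Indeed, if $b+x(t)$ is a trajectory for the factor $1-|x|$, then $b+x(t)/\beta$ is one for $1-\beta|x|$, and $\delta$ may be taken arbitrarily small. An arbitrarily weak bias is thus enough.

## 7 Conclusions

On strongly-connected graphs it is easy to predict whether polarization vanishes when agents have no confirmation bias, or when influence is reciprocal. We showed that if reciprocity is relaxed to balance and the bias is kept, the prediction becomes undecidable on one fixed unweighted graph. In particular, no formula for the biased consensus value on balanced graphs can allow exact comparison with rational numbers.

We have not estimated the size of $\mathcal I^*$, and we do not know whether vanishing is decidable on directed cycles. Our proof uses the jump of $\phi''$ at $0$, so it also leaves open the case of analytic discount factors such as $1-x^2$.

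## A Proof of Lemma 7

We use the following standard consequence of Baker's theory of linear forms in logarithms [7].

> For nonzero algebraic numbers $\gamma_1,\dots,\gamma_d$ there is a positive integer $C_0$ with the following property. If $H\ge2$ and $j_1,\dots,j_d$ are integers with $|j_i|\le H$ and $\prod_i\gamma_i^{j_i}\ne1$, then $|\prod_i\gamma_i^{j_i}-1|\ge H^{-C_0}$.

The rest is the usual averaging proof of a quantitative Kronecker theorem; see [12]. Put $J=C_0+d+2$ and $\mu=\max_im_i$. For a large integer $N$, let
$$Q(t)=\prod_{i=1}^d\cos^{2N}(t\theta_i+\psi_i).$$
We have $\cos^{2N}x=\sum_{|j|\le N}4^{-N}\binom{2N}{N+j}e^{2\mathrm ijx}$. These weights are nonnegative and sum to $1$, and the central one is at least $1/(2N+1)$.

Hence $Q(t)$ is the sum of a constant, which is at least $(2N+1)^{-d}$, and terms $A_jz_j^t$ with $\sum_j|A_j|\le1$. Here $j$ ranges over the nonzero integer vectors in $[-N,N]^d$, and $z_j=\prod_i\gamma_i^{2m_ij_i}$. By multiplicative independence $z_j\ne1$, so $|z_j-1|\ge(2\mu N)^{-C_0}$.

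Let $L=N^{J-1}$. Summing the geometric series gives, for large $N$,
$$\frac1L\sum_{t=L}^{2L-1}Q(t)\ \ge\ (2N+1)^{-d}-2(2\mu)^{C_0}N^{-d-1}\ \ge\ N^{-d-1}.$$
So some integer $t\in[L,2L)$ has $Q(t)\ge N^{-d-1}$. Every factor of $Q$ is at most $1$, and $\cos^{2N}x\le e^{-N\sin^2x}$. Therefore $\sin^2(t\theta_i+\psi_i)\le(d+1)(\ln N)/N$ for each $i$, and
$$t\sin^{2J}(t\theta_i+\psi_i)\le\frac{2\big((d+1)\ln N\big)^J}{N}.$$
As $N\to\infty$, the right side tends to $0$ and $t\to\infty$. ∎
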